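\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\remark}{\noindent\textbf{Remark.} }
\title{Accelerating Online Frank-Wolfe:\\ Tight Dynamic Regret under Function Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study projection-free online learning with smooth losses, where the player competes with the minimizer of every round and sees gradients only at its own decisions. Wan, Zhang and Song (2023) proved that online Frank-Wolfe has dynamic regret $O(\sqrt{T(V_T+1)})$, where $T$ is the horizon and $V_T$ is the function variation, and $O(T^{1/3}(V_T+1)^{2/3})$ if the losses and the set are both strongly convex. We improve both bounds by acceleration, without knowing $V_T$. First, on every compact convex set in $\mathbb{R}^d$, one linear optimization per round gives regret $O((d\log T)^{2/3}T^{1/3}(V_T+1)^{2/3})$, and $m$ per round give the dimension-free bound $O(T^{1/3}(V_T+1)^{2/3}+\sqrt{T(V_T+1)/m})$. Second, on strongly convex sets, an algorithm with the per-round cost of online Frank-Wolfe has regret $O(T^{1/3}(V_T+1)^{2/3})$ for convex losses and $O(T^{1/5}(V_T+1)^{4/5})$ for strongly convex losses. Finally, we prove that the three dimension-free bounds are optimal for deterministic players, up to constant factors.
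\end{abstract}

\section{Introduction}
In online convex optimization \cite{Zin}, a player repeatedly picks a point $x_t$ in a compact convex set $\K\subset\mathbb{R}^d$ and pays $f_t(x_t)$, where the convex loss $f_t$ is not known in advance. For many sets, a projection costs far more than a call to the linear optimization oracle $\LO(p)\in\arg\min_{x\in\K}\ip{p}{x}$. Online Frank-Wolfe (OFW) \cite{HK} makes one such call per round and no projection. In a changing environment, its performance can be measured by the dynamic regret
\[
R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t^\ast\big),\qquad f_t^\ast=\min_{x\in\K}f_t(x),
\]
and the amount of change by the function variation
\[
V_T=\sum_{t=1}^{T-1}\delta_t,\qquad \delta_t=\max_{x\in\K}|f_{t+1}(x)-f_t(x)|.
\]
For smooth losses, Wan, Zhang and Song \cite{WZS} showed that OFW with line search has regret $O(\sqrt{T(V_T+1)})$, and $O(T^{1/3}(V_T+1)^{2/3})$ when the losses and the set are strongly convex. To our knowledge, these are still the best bounds in terms of $V_T$ at this cost. They mirror the offline rates $1/k$ and $1/k^2$ of $k$ Frank-Wolfe (FW) iterations \cite{Jag,GH}. Faster offline methods exist. In particular, the optimal rate in the second case was recently shown to be $1/k^4$ \cite{GL,Pok}. This leaves open whether an online player can accelerate as well.

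There are two obstacles. An accelerated method evaluates gradients away from its output, but an online player pays at every point where it obtains a gradient. Momentum also stores old gradients, which become misleading after a change that the player may not notice.

We overcome both and obtain the bounds in Table~\ref{tab}. On general sets, we tune the momentum by the progress that the observed gradients certify. This lowers the exponent of $T$ from $1/2$ to $1/3$ under the assumptions of \cite{WZS}, at the price of a dimension factor or of more oracle calls. We show that a deterministic player must pay one of these prices. On strongly convex sets neither is needed: a single-loop method attains the exponent $1/3$ for convex losses, and lowers it from $1/3$ to $1/5$ for strongly convex losses. Its analysis shows that momentum of any age recovers from a change within a time that depends only on the current error.

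\section{Related Work}
We first describe dynamic regret bounds with and without projections, and then the offline ideas on which we build.

\subsection{Dynamic Regret of Projection-based Algorithms}
Besbes et al.\ \cite{BGZ} obtained $O(T^{2/3}(V_T+1)^{1/3})$ for convex losses and known $V_T$ by comparing with a fixed point on each of several blocks. We use this device too. For smooth losses, gradient descent achieves $O(\sqrt{T(V_T+1)})$ \cite{WZS}, and $O(V_T+1)$ is possible under strong convexity \cite{ZZ}. Momentum for time-varying problems was studied by Madden et al.\ \cite{MBD}. Kamijima et al.\ \cite{KMT} analyze an accelerated proximal method without strong convexity, assuming gradual change and bounding the error of each round. Thus the use of acceleration for drifting losses, given projections, is not new here.

\subsection{Dynamic Regret of Projection-free Algorithms}
The first bounds for OFW also involved a gradient variation term \cite{Kal}. The method of \cite{WXZ} does not need smoothness, but makes polynomially many oracle calls per round. Besides the two bounds quoted above, \cite{WZS} proves $O(V_T+1)$ for strongly convex losses whose minimizers stay a fixed distance inside $\K$. We assume nothing about the location of the minimizers. The recent $\Omega(T^{3/4})$ oracle lower bounds \cite{Sin,WGKT} concern static regret with no variation budget.

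\begin{table}[t]
\centering\small
\caption{Dynamic regret for smooth losses, up to constants, with $V=V_T+1$. Here cvx means convex and scvx means strongly convex. The last three rows are tight by Theorem~\ref{thm:lower}.}
\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Losses & Set & Calls per round & Bound in \cite{WZS} & This paper & Theorem\\ \hline
cvx & cvx & $1$ & $\sqrt{TV}$ & $(d\log T)^{2/3}T^{1/3}V^{2/3}$ & \ref{thm:gen}(ii)\\ \hline
cvx & cvx & $m$ & $\sqrt{TV}$ & $T^{1/3}V^{2/3}+\sqrt{TV/m}$ & \ref{thm:gen}(i)\\ \hline
cvx & scvx & $1$ & $\sqrt{TV}$ & $T^{1/3}V^{2/3}$ & \ref{thm:sc}\\ \hline
scvx & scvx & $1$ & $T^{1/3}V^{2/3}$ & $T^{1/5}V^{4/5}$ & \ref{thm:sc}\\ \hline
\end{tabular}
\end{table}

\subsection{Discussions}
Algorithm~\ref{alg:gen} is an online form of conditional gradient sliding \cite{LZ}, which runs Nesterov's method \cite{Nes} with approximate projections. Algorithm~\ref{alg:sc} calls the oracle on averaged gradients, as in \cite{Lan,ALLW,LCGL}, and restarts its momentum adaptively, in the spirit of \cite{OC}. Abernethy et al.\ \cite{ALLW} already obtained an offline $1/k^2$ rate for convex objectives on a class of curved sets. The offline $1/k^4$ rate is due to Grimmer and Liu \cite{GL} for perfectly conditioned objectives, and to Pokutta \cite{Pok} for smooth strongly convex ones.

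These offline rates predict our exponents. A player who knows $V_T$ and may keep querying an old loss at arbitrary points can rerun a method of rate $k^{-p}$ every $k$ rounds, for regret $O(Tk^{-p}+k(V_T+1))$. Our player has neither ability. Offline lower bounds do not transfer directly either: one set must stay hard for all $T$ rounds, and successive hard losses must be uniformly close on that set.

\section{Main Results}
We begin with a lemma that makes extrapolated points safe to play. We then treat general sets and strongly convex sets, and end with the lower bounds.

\subsection{Playing the Extrapolated Point}
All norms are Euclidean, all losses are convex and differentiable, and $T\ge2$. We fix $M>0$ with $2|f_t(x)|\le M$ for all $t$ and $x\in\K$. Our assumptions are those of \cite{WZS}, and are imposed only on $\K$.

\begin{assum}\label{a:sm}
For all $t$ and $x,y\in\K$, $f_t(y)\le f_t(x)+\ip{\nabla f_t(x)}{y-x}+\frac\alpha2\|y-x\|^2$.
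\end{assum}
\begin{assum}\label{a:diam}
For all $x,y\in\K$, $\|x-y\|\le D$.
\end{assum}

The usual analysis of acceleration controls the loss at an anchor $y$, while the gradient is taken at a point $x$ further along the last direction of motion. The two losses are comparable if the step size at most doubles.

\begin{lem}\label{lem:extra}
Let $y^-,v\in\K$ and $\sigma,\theta\in[0,1]$ with $\theta\le2\sigma$. Put $y=y^-+\sigma(v-y^-)$ and $x=y+\theta(v-y)$. Under Assumption~\ref{a:sm}, for every $t$,
\[
f_t(x)-f_t^\ast\le3\big(f_t(y)-f_t^\ast\big)+\tfrac{3\alpha}4\|x-y\|^2 .
\]
\end{lem}

\subsection{Acceleration over General Convex Sets}
Call $v\in\K$ a \emph{$\xi$-projection} of $a\in\mathbb{R}^d$ if $\ip{v-a}{v-u}\le\xi D^2$ for all $u\in\K$. Algorithm~\ref{alg:gen} splits the horizon into $N=\lceil T/b\rceil$ blocks of $b$ rounds, the last possibly shorter. It spends the oracle calls of each block on one $\xi$-projection. The update after the last block is needed only in the analysis. The step size is given by
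\[
\Gamma(S)=\min\left\{1,\Big(\frac{S}{\alpha D^2N}\Big)^{1/3},\Big(\frac{S}{\alpha D^2\xi N}\Big)^{1/2}\right\},
\]
where $S$ tracks the sum of the decreases $\pi_i$ that smoothness guarantees.

\begin{algorithm}[ht]
\caption{Online Sliding with Certified Progress}\label{alg:gen}
\begin{algorithmic}[1]
\STATE \textbf{Input:} block length $b$, accuracy $\xi>0$. \textbf{Initialization:} $y_1=v_1\in\K$, $S_1=M$
\FOR{$i=1,\dots,N$}
\STATE Set $\theta_i=\Gamma(S_i)$ and play $\bar x_i=y_i+\theta_i(v_i-y_i)$ throughout block $i$
\STATE Let $g_i$ be the gradient observed in the first round of the block
\STATE Compute a $\xi$-projection $v_{i+1}$ of $v_i-g_i/(\alpha\theta_i)$, and set $y_{i+1}=y_i+\theta_i(v_{i+1}-y_i)$
\STATE Set $\pi_i=\ip{g_i}{y_i-y_{i+1}}-\frac\alpha2\|y_{i+1}-\bar x_i\|^2$ and $S_{i+1}=\max\{S_i,\,M+\sum_{j\le i}\pi_j\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The value $S_i$ may be much smaller than $V_T$. Nevertheless, the algorithm has the guarantee that tuning with $V_T$ would give.

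\begin{lem}\label{lem:gen}
Let $\bar S=2M+V_T$. Under Assumptions~\ref{a:sm} and~\ref{a:diam}, Algorithm~\ref{alg:gen} satisfies
\[
R_T\le26\,b\max\left\{\bar S,\ (\alpha D^2N)^{1/3}\bar S^{2/3},\ \sqrt{\alpha D^2\xi N\bar S}\right\}+2b\alpha D^2 .
\]
\end{lem}

The approximate projections come from standard tools: FW, or cutting planes in the dual.

\begin{lem}\label{lem:proj}
Under Assumption~\ref{a:diam}, given a point of $\K$, a $(7/m)$-projection can be found with $m$ oracle calls. For $\xi\in(0,1]$, a $\xi$-projection can be found with $\lceil5d\ln(2/\xi)\rceil$ calls.
\end{lem}

\begin{theorem}\label{thm:gen}
Under Assumptions~\ref{a:sm} and~\ref{a:diam}, the following hold for Algorithm~\ref{alg:gen}, with constants that depend only on $\alpha D^2$ and $M$.
\begin{itemize}
\item[(i)] With $b=1$ and $\xi=7/m$, it makes at most $m$ oracle calls per round, and
\[R_T=O\Big(T^{1/3}(V_T+1)^{2/3}+\sqrt{T(V_T+1)/m}\Big).\]
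\item[(ii)] With $b=\lceil5d\ln(2T)\rceil$ and $\xi=1/T$, it makes at most one call per round, and
\[R_T=O\Big((d\log T)^{2/3}\,T^{1/3}(V_T+1)^{2/3}\Big).\]
\end{itemize}
\end{theorem}

\remark Part (i) recovers the bound of \cite{WZS} at $m=1$ and improves it as $m$ grows, still with one gradient per round. Part (ii) has the same assumptions and oracle budget as \cite{WZS}, and is better once $T/(V_T+1)\gg(d\log T)^4$. It is a statement about oracle calls only, since its subroutine computes centroids of convex bodies. Algorithm~\ref{alg:gen} uses $\alpha,D,M,T$, but not $V_T$.

\subsection{Accelerated Online Frank-Wolfe over Strongly Convex Sets}
When the set is curved, a single oracle call can replace the whole inner loop.

\begin{assum}\label{a:set}
There is $\beta_K>0$ such that, for all $x,y\in\K$ and $\gamma\in[0,1]$, the set $\K$ contains the ball with center $\gamma x+(1-\gamma)y$ and radius $\gamma(1-\gamma)\frac{\beta_K}2\|x-y\|^2$.
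\end{assum}
\begin{assum}\label{a:sc}
There is $\beta_f\ge0$ such that $f_t(y)\ge f_t(x)+\ip{\nabla f_t(x)}{y-x}+\frac{\beta_f}2\|y-x\|^2$ for all $t$ and $x,y\in\K$.
\end{assum}

The case $\beta_f=0$ covers convex losses, with the convention $1/0=\infty$. Define
\[
\lambda=\frac{\alpha}{\beta_K},\qquad \tau(n)=\min\left\{\frac{\lambda D}{n^2},\ \frac{64\lambda^2}{\beta_fn^4}\right\}.
\]
Note that $n^2\tau(n)$ is nonincreasing and $n^4\tau(n)$ is nondecreasing.

Algorithm~\ref{alg:sc} keeps a discounted sum $p_t$ of gradients. Curvature allows a step of size $\sqrt{\|p_t\|/\lambda}$, whereas the plain FW step in line 5 has size of order $\|g_t\|/\lambda$. The counter $n_t$ is the time since the last restart. The algorithm restarts when the gap $G_t$ reaches $\tau(n_t)$, and it discards momentum that has nearly cancelled.

\begin{algorithm}[ht]
\caption{Accelerated Online Frank-Wolfe}\label{alg:sc}
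\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $y_1=v_1\in\K$, $(p_1,\theta_1,n_1)=(0,0,1)$
\FOR{$t=1,2,\dots$}
\STATE Play $x_t=y_t+\theta_t(v_t-y_t)$ and observe $g_t=\nabla f_t(x_t)$
\IF{$\theta_t=0$ or $\|g_t\|\ge6\lambda$}
\STATE $\sigma_t=\min\{1,\|g_t\|/(2\lambda)\}$ and $q_t=\sigma_tg_t/2$
\ELSE
\STATE $\sigma_t=\theta_t$ and $q_t=p_t+\sigma_tg_t$
\ENDIF
\STATE $v_{t+1}=\LO(q_t)$, \ $y_{t+1}=y_t+\sigma_t(v_{t+1}-y_t)$, \ $G_t=\ip{q_t}{y_t-v_{t+1}}$
\STATE $\tilde p_{t+1}=(1-\sigma_t)q_t$, \ $\tilde\theta_{t+1}=\min\{1,\,2\sigma_t,\,\sqrt{\|\tilde p_{t+1}\|/\lambda}\}$
\STATE $(p_{t+1},\theta_{t+1},n_{t+1})=\begin{cases}
(0,0,1)&\text{if }G_t\ge\tau(n_t)\quad\text{(restart)}\\
(0,0,n_t+1)&\text{else if }\tilde\theta_{t+1}<(n_t+1)^{-2}\quad\text{(discard)}\\
(\tilde p_{t+1},\tilde\theta_{t+1},n_t+1)&\text{otherwise}\quad\text{(keep)}\end{cases}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

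For the analysis, set $f_t=f_T$ for $t>T$ and let the algorithm run forever. Put $\ell_t(u)=f_t(x_t)+\ip{g_t}{u-x_t}$ and $w_t=\ip{p_t}{y_t-v_t}\ge0$. Define the energy and its decrease in round $t$ by
\[
H_t=f_t(y_t)-f_t^\ast+w_t,\qquad \Delta_t=f_t(y_t)+w_t-f_t(y_{t+1})-w_{t+1}.
\]
The energy bounds the regret of the round, and it can grow only when the loss changes.

\begin{lem}\label{lem:step}
Under Assumptions~\ref{a:sm} and~\ref{a:set}, every round of Algorithm~\ref{alg:sc} satisfies:
\begin{itemize}
\item[(a)] $\lambda\theta_t^2\le\|p_t\|\le6\lambda\theta_t$ and $f_t(x_t)-f_t^\ast\le3H_t$.
\item[(b)] If $\|g_t\|\ge6\lambda$, then $\Delta_t\ge H_t/2$.
\item[(c)] If $\|g_t\|<6\lambda$, then $f_t(y_{t+1})+G_t\le\ell_t(y_t)+w_t$ and $\Delta_t\ge0$. If such a round ends in a restart, then $\Delta_t\ge\tau(n_t)$.
\end{itemize}
\end{lem}

The next lemma is the main step. From any state that the algorithm reaches, either a constant fraction of the energy is soon lost, or the losses change by a comparable amount.

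\begin{lem}\label{lem:window}
Let $c=1/(16\cdot12^4)$. Under Assumptions~\ref{a:sm}--\ref{a:sc}, suppose $H_t>0$, and let $k$ be the least positive integer with $16\tau(k)\le H_t$. Then
\[\sum_{s=t}^{t+12k-1}(\Delta_s+2\delta_s)\ge cH_t .\]
\end{lem}

\begin{theorem}\label{thm:sc}
Let $U=M+V_T$. There is a universal constant $C$ such that, under Assumptions~\ref{a:sm}--\ref{a:sc}, Algorithm~\ref{alg:sc} satisfies
\[
R_T\le C\min\left\{\Big(\frac{\alpha D}{\beta_K}\Big)^{1/3}T^{1/3}U^{2/3},\ \Big(\frac{\alpha^2}{\beta_f\beta_K^2}\Big)^{1/5}T^{1/5}U^{4/5}\right\}+CU .
\]
\end{theorem}

\remark For $\beta_f>0$, let $\Lambda=\alpha^2T/(\beta_f\beta_K^2U)$. The bound of \cite{WZS} under the same assumptions has order $U(1+\Lambda^{1/3})$, and ours is $O(U(1+\Lambda^{1/5}))$. So the better exponent costs only a universal constant, which is large and which we have not optimized. Each round uses one gradient, one oracle call and $O(d)$ other operations. The algorithm does not need $T$, $M$ or $V_T$. Unlike OFW with line search, it needs $\beta_K$, $\beta_f$ and $D$ in addition to $\alpha$.

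\subsection{Lower Bounds}
Consider a deterministic player who knows $T$, a budget $V$, the dimension, the class of instances, and that $0\in\K$. In round $t$ it picks $x_t$, receives $f_t(x_t)$ and $\nabla f_t(x_t)$, and makes $m$ adaptive oracle calls. Each call may return any minimizer. Computation and memory are unlimited, but the decisions must be feasible on every instance of the class. In all classes below, $\K$ lies in the unit ball, the losses are $\frac32$-smooth with $|f_t|\le1$ on $\K$, and $V_T\le V$.

\begin{theorem}\label{thm:lower}
There is a universal $c_0>0$ such that, for $1\le V\le T$, every such player has the following regret on some instance of the stated class.
\begin{itemize}
\item[(a)] For convex losses on the unit ball in dimension $\lceil(T/V)^{1/3}\rceil$, and any $m$: $R_T\ge c_0T^{1/3}V^{2/3}$.
\item[(b)] For $\frac12$-strongly convex losses on convex sets in dimension $6mT$, and $m\le T/V$: $R_T\ge c_0\sqrt{TV/m}$.
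\item[(c)] For $\frac12$-strongly convex losses on $1$-strongly convex sets in dimension $3T$, and $m=1$: $R_T\ge c_0T^{1/5}V^{4/5}$.
\end{itemize}
\end{theorem}

\remark Parts (a) and (c) match the two rates of Theorem~\ref{thm:sc}. Parts (a) and (b) match Theorem~\ref{thm:gen}(i) for every $m$, since (a) dominates when $m>T/V$. In particular, the $O(\sqrt{T(V_T+1)})$ bound of \cite{WZS} is the best dimension-free bound for deterministic players with one call per round on general sets. Tightness here refers to $T$, $V$ and $m$, with $D$ an upper bound on the diameter. As in \cite{GL}, the hard set in (c) shrinks as the target accuracy improves.

\section{Theoretical Analysis}
This section proves the upper bounds. Theorem~\ref{thm:lower} and Lemmas~\ref{lem:extra} and~\ref{lem:proj} are proved in the appendix. We use two consequences of the definition of $\delta_t$. For $s\le t$ and $u,y_1,y_2,\ldots\in\K$,
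\begin{gather}
f_t(u)-f_t^\ast\le f_s(u)-f_s^\ast+2\sum_{l=s}^{t-1}\delta_l,\label{eq:drift}\\
\sum_{l=1}^t\big(f_l(y_l)-f_l(y_{l+1})\big)\le f_1(y_1)-f_t(y_{t+1})+V_T\le M+V_T.\label{eq:tel}
\end{gather}

\subsection{Proof of Lemma~\ref{lem:gen}}
Let $F_i$ be the first loss of block $i$, and let $F_i^\ast$ be its minimum over $\K$. The sequence $(F_i)$ has variation at most $V_T$, so (\ref{eq:drift}) and (\ref{eq:tel}) apply to it. Let $\bar\ell_i(u)=F_i(\bar x_i)+\ip{g_i}{u-\bar x_i}$. Smoothness and convexity give
\begin{equation}\label{eq:pi}
F_i(y_{i+1})\le\bar\ell_i(y_i)-\pi_i\le F_i(y_i)-\pi_i .
\end{equation}
Hence $\pi_i\le M$ and $\sum_{j\le i}\pi_j\le M+V_T$. It follows that $S_i\le S_{i+1}\le\min\{2S_i,\bar S\}$. Put $\bar\theta=\Gamma(\bar S)$. Since $\Gamma(S)$ is nondecreasing and $\Gamma(S)/\sqrt S$ is nonincreasing,
\[
\theta_i\le\theta_{i+1}\le2\theta_i,\qquad \bar\theta\sqrt{S_i/\bar S}\le\theta_i\le\bar\theta .
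\]
The definition of $\Gamma$ also gives $\alpha D^2N\bar\theta^2\le\bar S/\bar\theta$ and $\alpha D^2\xi N\bar\theta\le\bar S/\bar\theta$.

For $u\in\K$, the $\xi$-projection property is equivalent to
\[
\ip{g_i}{v_{i+1}-u}+\frac{\alpha\theta_i}2\|v_{i+1}-v_i\|^2\le\frac{\alpha\theta_i}2\big(\|v_i-u\|^2-\|v_{i+1}-u\|^2\big)+\alpha\theta_i\xi D^2 .
\]
As $y_{i+1}-\bar x_i=\theta_i(v_{i+1}-v_i)$, the left side equals $\ip{g_i}{y_i-u}-\pi_i/\theta_i$. Combining this with (\ref{eq:pi}) and $F_i(u)\ge\bar\ell_i(u)$ yields
\begin{equation}\label{eq:three}
F_i(y_{i+1})-F_i(u)\le\Big(\frac1{\theta_i}-1\Big)\pi_i+\frac{\alpha\theta_i}2\big(\|v_i-u\|^2-\|v_{i+1}-u\|^2\big)+\alpha\bar\theta\xi D^2 .
\end{equation}

The weights $1/\theta_i-1$ are nonnegative and nonincreasing, and $\sum_{j\le i}\pi_j\le S_{i+1}-S_1$. Summation by parts therefore gives
\[
\sum_{i=1}^N\Big(\frac1{\theta_i}-1\Big)\pi_i\le\sum_{i=1}^N\frac{S_{i+1}-S_i}{\theta_i}\le\frac{3\sqrt{\bar S}}{\bar\theta}\sum_{i=1}^N\big(\sqrt{S_{i+1}}-\sqrt{S_i}\big)\le\frac{3\bar S}{\bar\theta}.
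\]

Split the indices into at most $N\bar\theta+1$ consecutive groups of size at most $\lceil1/\bar\theta\rceil$. In each group, apply (\ref{eq:three}) with $u$ a minimizer of the group's first loss. By (\ref{eq:drift}), the terms $F_i(u)-F_i^\ast$ sum to at most $2V_T/\bar\theta$ over all groups. Since $\theta_i$ is nondecreasing, the distance terms sum to at most $\alpha\bar\theta D^2/2$ in each group. Adding (\ref{eq:tel}), we get
\[
\sum_{i=1}^N\big(F_i(y_i)-F_i^\ast\big)\le\bar S+\frac{3\bar S+2V_T}{\bar\theta}+\frac{\alpha\bar\theta D^2}2(N\bar\theta+1)+\alpha D^2\xi N\bar\theta\le\frac{15\bar S}{2\bar\theta}+\frac{\alpha D^2}2 .
\]
We have $\bar x_1=y_1$, and Lemma~\ref{lem:extra} applies for $i\ge2$ with $\|\bar x_i-y_i\|\le\bar\theta D$. Thus
\[\sum_{i=1}^N\big(F_i(\bar x_i)-F_i^\ast\big)\le24\bar S/\bar\theta+2\alpha D^2 .\]
By (\ref{eq:drift}), $R_T$ is at most $b$ times this sum plus $2bV_T$. Finally, $\bar S/\bar\theta$ equals the maximum in the statement.\qed

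\subsection{Proof of Theorem~\ref{thm:gen}}
The oracle counts follow from Lemma~\ref{lem:proj}. Part (i) follows from Lemma~\ref{lem:gen}, because $V_T\le MT$ implies $\bar S=O(T^{1/3}\bar S^{2/3})$.

For (ii), let $V=V_T+1$. If $bV>T$, then $R_T\le MT\le MT^{1/3}(bV)^{2/3}$. Otherwise $N\le2T/b$ and $\xi N\le1$, so Lemma~\ref{lem:gen} gives $R_T=O(bV+T^{1/3}(bV)^{2/3})=O(T^{1/3}(bV)^{2/3})$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}
Let $v$ minimize $\ip p\cdot$ over $\K$, and let $u\in\K$. Apply Assumption~\ref{a:set} to $u$ and $v$, move from the center of the ball in direction $-p$, and let $\gamma\to0$. This gives the standard inequality $\ip p{u-v}\ge\frac{\beta_K}2\|p\|\|u-v\|^2$. Hence
\begin{equation}\label{eq:curv}
\lambda\theta^2\le\|p\|\quad\Longrightarrow\quad\tfrac\alpha2\theta^2\|u-v\|^2\le\ip p{u-v}.
\end{equation}
Line 11 shows that $v_t$ always minimizes $\ip{p_t}\cdot$, that $w_{t+1}\le G_t$, and that $p_t=0$ if $\theta_t=0$. It also shows that
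\begin{equation}\label{eq:warm}
\theta_t>0\quad\Longrightarrow\quad(p_t,\theta_t)=(\tilde p_t,\tilde\theta_t),\quad n_t\ge2,\quad\theta_t\ge n_t^{-2},\quad w_t<\tau(n_t-1).
\end{equation}

(a) The bound $\lambda\theta_t^2\le\|p_t\|$ follows from line 10. We prove $\|p_t\|\le6\lambda\theta_t$ by induction. If $\sigma_t<1$, then $\|q_t\|\le12\lambda\sigma_t$: in line 5 we have $\|q_t\|=\lambda\sigma_t^2$, and in line 7 we use the induction hypothesis. So in every case
\[\|\tilde p_{t+1}\|\le12\lambda\sigma_t(1-\sigma_t)\le\min\{3\lambda,12\lambda\sigma_t\}.\]
Therefore $\|\tilde p_{t+1}\|$ is at most $6\lambda$ times each of the three terms defining $\tilde\theta_{t+1}$, which completes the induction.

If $\theta_t=0$, then $x_t=y_t$ and the last claim is clear. Otherwise $\theta_t\le2\sigma_{t-1}$, and (\ref{eq:curv}) gives $\frac\alpha2\|x_t-y_t\|^2\le w_t$. The claim then follows from Lemma~\ref{lem:extra}.

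(b) Here $\sigma_t=1$ and $w_{t+1}=0$. The point $y_{t+1}=v_{t+1}$ minimizes $\ell_t$, so $\ell_t(y_{t+1})\le f_t^\ast$. By smoothness and (\ref{eq:curv}) with $p=g_t/6$ and $\theta=1$,
\[
f_t(y_{t+1})\le\ell_t(y_{t+1})+\tfrac16\ip{g_t}{x_t-y_{t+1}}=\tfrac56\ell_t(y_{t+1})+\tfrac16f_t(x_t)\le f_t^\ast+\tfrac12H_t ,
\]
where the last step uses (a).

(c) Suppose $\theta_t=0$. Then $x_t=y_t$, $w_t=0$ and $\lambda\sigma_t^2\le\|q_t\|$. By (\ref{eq:curv}), $\frac\alpha2\|y_{t+1}-y_t\|^2\le G_t$, so $f_t(y_{t+1})\le\ell_t(y_t)-2G_t+G_t$.

Suppose $\theta_t>0$. Then $y_{t+1}-x_t=\theta_t(v_{t+1}-v_t)$, and (\ref{eq:curv}) with $p=p_t$ gives
\[
f_t(y_{t+1})\le\ell_t(y_t)+\theta_t\ip{g_t}{v_{t+1}-y_t}+\ip{p_t}{v_{t+1}-v_t}=\ell_t(y_t)-G_t+w_t .
\]
In both cases, $\ell_t(y_t)\le f_t(y_t)$ implies $\Delta_t\ge G_t-w_{t+1}\ge0$. At a restart, $w_{t+1}=0$ and $G_t\ge\tau(n_t)$.\qed

\subsection{Proof of Lemma~\ref{lem:window}}
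Let $\epsilon=H_t$, let $u$ minimize $f_t$ over $\K$, and let $W=\{t,\dots,t+12k-1\}$. Assume for contradiction that
\begin{equation}\label{eq:quiet}
\sum_{s\in W}(\Delta_s+2\delta_s)<c\epsilon .
\end{equation}
All terms of this sum are nonnegative. We will show that $W$ contains two nearby restarts, and that the second one violates (\ref{eq:quiet}).

\paragraph{Step 1: the gradients point away from $u$.}
Let $E_s=f_s(y_s)+w_s-f_s(u)\le H_s$. Then $E_t=\epsilon$ and $|E_{s+1}-E_s+\Delta_s|\le2\delta_s$. By (\ref{eq:quiet}), $E_s-\Delta_s\ge7\epsilon/8$ for $s\in W$. Lemma~\ref{lem:step}(b) and (\ref{eq:quiet}) then force $\|g_s\|<6\lambda$ throughout $W$.

For $t\le s\le t+12k$, we also have $f_t(y_s)-f_t(u)\le E_s+c\epsilon\le2\epsilon$. By Assumptions~\ref{a:diam} and~\ref{a:sc},
\begin{equation}\label{eq:dist}
\|y_s-u\|\le\min\Big\{D,\,2\sqrt{\epsilon/\beta_f}\Big\}\le\frac{\epsilon k^2}{16\lambda},
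\end{equation}
where the second inequality is a rearrangement of $16\tau(k)\le\epsilon$.

Suppose $s\in W$ and $w_s\le\epsilon/16$. Lemma~\ref{lem:step}(c), $G_s\ge w_{s+1}$ and $\ell_s(u)\le f_s(u)$ give
\begin{equation}\label{eq:grad}
\ip{g_s}{y_s-u}=\ell_s(y_s)-\ell_s(u)\ge E_s-\Delta_s-w_s\ge\frac{3\epsilon}4,\qquad\text{so}\qquad\|g_s\|\ge\frac{12\lambda}{k^2}.
\end{equation}
If $k=1$, then $w_t\le\tau(1)\le\epsilon/16$ by (\ref{eq:warm}), and (\ref{eq:grad}) contradicts $\|g_t\|<6\lambda$. So $k\ge2$.

\paragraph{Step 2: the momentum aligns with $y_s-u$.}
Suppose that $6k$ consecutive rounds of $W$ contain no restart, and let $J=\{s_0,\dots,s_0+5k-1\}$ be the last $5k$ of them. For $s\in J$ we have $n_s\ge k+1$. Hence $w_s\le\epsilon/16$ and $G_s<\tau(n_s)\le\epsilon/16$. Define
\[
I_s=\frac{\ip{p_s}{y_s-u}}\epsilon,\qquad A_s=\frac{\ip{q_s}{y_{s+1}-u}}\epsilon,\qquad\tilde I_{s+1}=\frac{\ip{\tilde p_{s+1}}{y_{s+1}-u}}\epsilon=(1-\sigma_s)A_s .
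\]
Since $v_{s+1}$ minimizes $\ip{q_s}\cdot$, we have $\epsilon A_s\le(1-\sigma_s)G_s\le G_s$. Since $\|g_s\|<6\lambda$, the difference $q_s-p_s$ is $\sigma_sg_s$ or $\sigma_sg_s/2$. So (\ref{eq:grad}) gives
\[
A_s=\frac{\ip{q_s}{y_s-u}-\sigma_sG_s}\epsilon\ge I_s+\frac{3\sigma_s}8-\frac{\sigma_s}{16}.
\]
Using $A_s\le1/16$, we obtain for $s\in J$
\begin{equation}\label{eq:rec}
\tilde I_{s+1}\ge I_s+\frac{\sigma_s}4,\qquad\tilde I_{s+1}\ge(1-\sigma_s)I_s,\qquad\epsilon\tilde I_{s+1}<\tau(n_s).
\end{equation}
By (\ref{eq:dist}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|p_s\|\ge16\lambda|I_s|/k^2,\qquad\|\tilde p_{s+1}\|\ge16\lambda|\tilde I_{s+1}|/k^2 .
\end{equation}

\paragraph{Step 3: misleading momentum disappears.}
We claim that $I_{s_1}\ge0$ for some $s_1\in\{s_0,\dots,s_0+4k\}$. Otherwise $r_j=-I_{s_0+j}>0$ for $0\le j\le4k$. In these rounds $p_s\ne0$, so $\sigma_s=\theta_s=\tilde\theta_s$ and $I_s=\tilde I_s$. Write $a_j=\theta_{s_0+j}$. For $j<4k$, (\ref{eq:rec}) gives
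\[
0<r_{j+1}\le\min\{r_j-a_j/4,\ (1-a_j)r_j\}.
\]
Thus $r_j$ decreases and $a_j<\min\{1,4r_0\}$. Line 10, (\ref{eq:cs}) and induction now give
\[a_j\ge\min\{2^ja_0,\ 4\sqrt{r_j}/k\}\qquad(j<4k).\]
By Lemma~\ref{lem:step}(a) and (\ref{eq:cs}), $a_0\ge2r_0/k^2$. So for $2k\le j<4k$ we have $2^ja_0\ge4r_0>a_j$, and therefore $a_j\ge4\sqrt{r_j}/k$. For these $j$, the two bounds on $r_{j+1}$ imply
\[
\frac1{\sqrt{r_{j+1}}}\ge\frac{1+a_j/2}{\sqrt{r_j}}\ge\frac1{\sqrt{r_j}}+\frac2k,\qquad\sqrt{r_{j+1}}\le\sqrt{r_j}-\frac1{2k}.
\]
The first inequality gives $\sqrt{r_{3k}}<1/2$. The second then gives $\sqrt{r_{4k}}<0$, which is impossible. This proves the claim.

\paragraph{Step 4: aligned momentum forces a restart.}
Let $n=n_{s_1}\ge k+1$. The rounds $s_1,\dots,s_1+k-1$ lie in $J$. We have $\sigma_{s_1}\ge1/n^2$, by (\ref{eq:warm}) if $\theta_{s_1}>0$ and by (\ref{eq:grad}) otherwise. We show by induction that, for $1\le j\le k$, the momentum is kept in round $s_1+j-1$ and
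\[
I_{s_1+j}\ge\frac{j(j+1)}{8n^2},\qquad\theta_{s_1+j}\ge\frac{j+1}{n^2}.
\]
The previous case, or the initial conditions when $j=1$, gives $I_{s_1+j-1}\ge j(j-1)/(8n^2)$ and $\sigma_{s_1+j-1}\ge j/n^2$. By (\ref{eq:rec}), $\tilde I_{s_1+j}\ge j(j+1)/(8n^2)\ge(j+1)^2/(16n^2)$. Then (\ref{eq:cs}) yields
\[
\tilde\theta_{s_1+j}\ge\min\Big\{1,\frac{2j}{n^2},\frac{j+1}{kn}\Big\}\ge\frac{j+1}{n^2}.
\]
This exceeds the discard threshold $(n+j)^{-2}$, which completes the induction. At $j=k$,
\[
\epsilon\tilde I_{s_1+k}\ge\frac{\epsilon k^2}{16n^2}\ge\frac{k^2\tau(k)}{n^2}\ge\tau(n)\ge\tau(n_{s_1+k-1}),
\]
contradicting (\ref{eq:rec}). Hence every $6k$ consecutive rounds of $W$ contain a restart.

\paragraph{Step 5: conclusion.}
The first restart in $W$ occurs within its first $6k$ rounds. The next occurs at some $s\in W$ with $n_s\le6k\le12(k-1)$. By Lemma~\ref{lem:step}(c) and the minimality of $k$,
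\[\Delta_s\ge\tau\big(12(k-1)\big)\ge\tau(k-1)/12^4>c\epsilon .\]
This contradicts (\ref{eq:quiet}).\qed

\subsection{Proof of Theorem~\ref{thm:sc}}
Let $t_1=1$, and let $t_{i+1}$ be the least integer greater than $t_i$ with
\[\sum_{s=t_i}^{t_{i+1}-1}(\Delta_s+2\delta_s)\ge cH_{t_i}.\]
It exists by Lemma~\ref{lem:window} if $H_{t_i}>0$, and it equals $t_i+1$ otherwise. By (\ref{eq:tel}), $w_1=0$ and $w_s\ge0$, we have $\sum_s\Delta_s\le U$. Hence $\sum_iH_{t_i}\le3U/c$. Since $H_{s+1}\le H_s+2\delta_s$, we also have $H_s\le2H_{t_i}$ for $t_i\le s<t_{i+1}$.

Fix an integer $h\ge1$. If $H_{t_i}\ge16\tau(h)$, then $t_{i+1}-t_i\le12h$ by Lemma~\ref{lem:window}. Otherwise $H_s\le32\tau(h)$ on the whole interval. By Lemma~\ref{lem:step}(a),
\[
R_T\le3\sum_{s=1}^TH_s\le96\,T\tau(h)+72h\sum_iH_{t_i}\le96\,T\tau(h)+\frac{216\,hU}c .
\]
Taking $h=\lceil(\lambda DT/U)^{1/3}\rceil$ gives the first bound. For $\beta_f>0$, taking $h=\lceil(\lambda^2T/(\beta_fU))^{1/5}\rceil$ gives the second.\qed

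\section{Conclusion and Future Work}
Acceleration improves the dynamic regret of projection-free learning, even when gradients are available only at the decisions and $V_T$ is unknown. For deterministic players, we determined the dimension-free rate on general sets for every oracle budget, and on strongly convex sets for one call per round.

We do not know the correct dependence on $d$ in Theorem~\ref{thm:gen}(ii), and our lower bounds do not cover randomized players. It also remains open whether one algorithm can attain both rates of Theorem~\ref{thm:sc} without being told whether the losses are strongly convex.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}
Each construction has $N=\lfloor T/k\rfloor$ blocks of $k\le T$ rounds, so $Nk\ge T/2$. The loss is fixed within a block, and leftover rounds repeat the last loss. We build the instance while simulating the player, which is the resisting oracle technique of \cite{NY}. Since the player is deterministic, the completed instance reproduces the simulated run.

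\paragraph{Part (a).}
We adapt the smoothed maximum of \cite{GN} so that all hard losses are uniformly close to one function. Let $k=\lceil(T/V)^{1/3}\rceil$, $a=1/\sqrt k$, $\eta=a/(4k)$ and $\rho=\eta/4$.

Let $x^j\in\mathbb{R}^k$ be the $j$th decision of a block. Among the coordinates not yet used in this block, choose $i_j$ to maximize $|x^j_{i_j}|$. Choose $s_j\in\{\pm1\}$ with $s_jx^j_{i_j}\le0$. The loss of the block is $f$, where
\[
\phi_j(x)=|x_{i_j}-s_ja|-j\eta,\qquad F=\max_{j\le k}\phi_j,\qquad f(x)=\min_{z\in\mathbb{R}^k}\Big\{\rho F(z)+\tfrac12\|z-x\|^2\Big\}.
\]
The function $F$ is convex and $1$-Lipschitz. Hence the Moreau envelope $f$ is convex and $1$-smooth, the minimizing $z$ is within $\rho$ of $x$, and $\rho F-\rho^2/2\le f\le\rho F$.

For $l>j$ we have $\phi_l(x^j)\le\phi_j(x^j)-\eta$. So $F=\max_{l\le j}\phi_l$ within distance $2\rho$ of $x^j$. The value and gradient of $f$ at $x^j$ therefore depend only on choices already made.

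The unit vector with coordinates $x_{i_j}=s_ja$ has $F\le0$, while $F(x^j)\ge a-k\eta=3a/4$. So each round of a block has regret at least $3\rho a/4-\rho^2/2\ge\rho a/2=1/(32k^2)$.

Also $|F(x)-\|x\|_\infty|\le5a/4$, so $|f(x)-\rho\|x\|_\infty|\le2\rho a$. This gives $|f|\le1$ on the ball and $V_T\le4\rho aN\le T/k^3\le V$. Finally, $R_T\ge T/(64k^2)=\Omega(T^{1/3}V^{2/3})$.

\paragraph{Common setup for (b) and (c).}
A \emph{fresh} vector is a unit vector orthogonal to all oracle queries made so far and to all fresh vectors chosen earlier. Choose a fresh $e_{i,0}$ at the start of block $i$. Choose a fresh $e_{i,j}$ after the $j$th query of that block, before answering it. The stated dimensions leave room for every fresh vector used below. For a parameter $\rho\le1/4$, the loss of block $i$ is
\[
f^{(i)}(x)=\tfrac12\|x\|^2-\tfrac{\rho^2}2\sin\big(\ip{e_{i,0}}x/\rho\big).
\]
Its Hessian lies between $\frac12I$ and $\frac32I$, and $|f^{(i)}|\le1$ on the unit ball. Moreover $V_T\le N\rho^2$.

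We use the following consequence of feasibility. Suppose a set $\K'\subseteq\K$ of the class contains $0$ and all answers given before round $t$. Then $x_t\in\K'$. Indeed, the same losses and answers form a valid history for $\K'$, and the variation on $\K'$ is no larger.

\paragraph{Part (b).}
We use hidden copies of the simplex example of \cite{Jag,Lan}. Let $k=\lceil\sqrt{T/(mV)}\rceil$ and $\rho^2=1/(16km)$. At the end of block $i$, choose further fresh vectors $e_{i,j}$ for $km<j\le4km$. Let $\K$ be the convex hull of $0$ and the points
\[z_{i,j}=\rho e_{i,0}+\tfrac12e_{i,j},\qquad 1\le i\le N,\quad1\le j\le4km .\]
Answer the $j$th query of block $i$ with the best point among $0$ and the vertices already defined. This answer is valid, because later vertices of block $i$ tie with $z_{i,j}$ and vertices of later blocks tie with $0$.

By feasibility, a decision $x$ in block $i$ is a convex combination of $0$ and past answers. It places some total weight $s\ge0$ on at most $km$ vertices of block $i$. So $\ip{e_{i,0}}x=\rho s$ and $\|x\|^2\ge s^2/(4km)=4\rho^2s^2$. Hence
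\[f^{(i)}(x)\ge\rho^2(2s^2-s/2)\ge-\rho^2/32 .\]
Now spread weight $1/4$ evenly over all $4km$ vertices of the block, and put the rest on $0$. This point has loss $\rho^2(\frac1{16}-\frac12\sin\frac14)<-0.06\rho^2$. Therefore $R_T=\Omega(T\rho^2)=\Omega(\sqrt{TV/m})$, while $V_T\le T/(k^2m)\le V$.

\paragraph{Part (c).}
As in \cite{GL}, each oracle call reveals one new direction. Our set is an ellipsoid built from tridiagonal chains with a weak first link, similar to the chains used for functions in \cite{CDHS}. Let $k=\lceil(T/V)^{1/5}\rceil$ and $\rho=10^{-4}k^{-2}$. Put $b_{i,1}=e_{i,0}/\sqrt k-e_{i,1}$, and $b_{i,j}=e_{i,j-1}-e_{i,j}$ for $2\le j\le k$. Define
\[
L_i=\sum_{j=1}^kb_{i,j}b_{i,j}^\top,\qquad A=\rho^2\Big(I+225k^2\sum_{i=1}^NL_i\Big),\qquad\K=\{x:\|A^{-1/2}x\|\le1\}.
\]
Since $\sum_iL_i\preceq4I$, we have $\rho^2I\preceq A\preceq\frac\rho{10}I$. For $x,y\in\K$ and $\gamma\in[0,1]$,
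\[
\|A^{-1/2}(\gamma x+(1-\gamma)y)\|\le1-\tfrac12\gamma(1-\gamma)\|A^{-1/2}(x-y)\|^2\le1-\tfrac5\rho\gamma(1-\gamma)\|x-y\|^2 .
\]
As $\|A^{-1/2}\|\le1/\rho$, the set $\K$ is $10$-strongly convex, and so belongs to the class.

Answer a zero query with $0$. The answer to $p\ne0$ is $v=-Ap/\sqrt{p^\top Ap}$. The $j$th query of block $i$ is orthogonal to $b_{i,l}$ for $l>j$ and to all vectors of later blocks. So its answer depends only on vectors already chosen.

Fix a block $i$, and let $z=(e_{i,0}+k^{-1/2}\sum_{j=1}^ke_{i,j})/\sqrt2$. Then $\|z\|=1$ and $Az=\rho^2z$. Every query $p$ made up to the end of block $i$ is orthogonal to $e_{i,k}$. Let $Q=\sqrt{p^\top L_ip}$. Telescoping along the chain and applying Cauchy--Schwarz gives $|\ip p{e_{i,0}}|\le kQ$, and $|\ip p{e_{i,j}}|\le\sqrt kQ$ for $j\ge1$. Thus $|\ip zp|\le\sqrt2kQ$, whereas $\sqrt{p^\top Ap}\ge15k\rho Q$. Every answer $v$ up to the end of the block therefore satisfies
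\[|\ip zv|\le\rho/10,\qquad\|v\|^2\le\rho/10 .\]
It follows that $\|v+(1-\rho/5)z\|^2\le\rho/10+\rho/5+(1-\rho/5)^2\le1$. So the unit ball $B$ centered at $-(1-\rho/5)z$ contains $0$ and all these answers. A unit ball is $1$-strongly convex, and hence so is $\K\cap B$. By feasibility, every decision $x$ of block $i$ lies in $B$, which gives $\ip zx\le\rho/5$.

The minimizer of $f^{(i)}$ is $x^\ast=s\rho e_{i,0}\in\K$, where $s=\frac12\cos s\in[0.4,0.5]$. It satisfies $\ip z{x^\ast}\ge0.28\rho$. By strong convexity, each round of the block has regret at least $\frac14(0.08\rho)^2$. Therefore $R_T=\Omega(T/k^4)=\Omega(T^{1/5}V^{4/5})$, while $V_T\le T/k^5\le V$.\qed

\section{Proof of Lemma~\ref{lem:extra}}
Let $h=x-y$. The point $y-h/2$ equals $y^-+(\sigma-\theta(1-\sigma)/2)(v-y^-)$. It lies in $\K$, because $\theta\le2\sigma$ puts the coefficient in $[0,1]$. Smoothness at $y$ gives
\begin{align*}
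f_t(x)&\le f_t(y)+\ip{\nabla f_t(y)}h+\tfrac\alpha2\|h\|^2,\\
f_t^\ast\le f_t(y-h/2)&\le f_t(y)-\tfrac12\ip{\nabla f_t(y)}h+\tfrac\alpha8\|h\|^2 .
\end{align*}
Adding twice the second line to the first proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:proj}}
Let $z_0\in\K$ be the given point, and let $\phi(z)=\frac12\|z-a\|^2$. A $\xi$-projection of $a$ is a point of $\K$ whose FW gap $\max_{u\in\K}\ip{\nabla\phi(z)}{z-u}$ is at most $\xi D^2$.

For $m\le2$, return $v=\LO(z_0-a)$. Then $\ip{v-a}{v-u}\le\ip{v-z_0}{v-u}\le D^2$ for all $u\in\K$. For $m\ge3$, we use Theorem 2 of \cite{Jag}: for a $1$-smooth convex function and $n\ge2$, one of the first $n$ iterates of FW with step sizes $2/(j+2)$ has gap at most $27D^2/(4(n+2))$. With $n=m-1$, the $m$ calls compute these iterates and their gaps. We return the iterate with the smallest gap.

For the second claim, we run the center-of-gravity method on the dual problem. Let $J=\lceil5d\ln(2/\xi)\rceil$, and let $B_0\supseteq\K$ be the ball of radius $D$ around $z_0$. For $j=1,\dots,J$, let $c_j$ be the centroid of $B_{j-1}$ and let $u_j=\LO(c_j-a)$. If $u_j=c_j$, this point is the exact projection and we stop. Otherwise set
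\[B_j=\{w\in B_{j-1}:\ip{u_j-c_j}{w-c_j}\ge0\}.\]
Return the minimizer $z$ of $\phi$ over the convex hull of $u_1,\dots,u_J$, which needs no further calls.

Define the concave functions
\[\psi_j(w)=\phi(u_j)-\tfrac12\|u_j-w\|^2=\phi(w)+\ip{w-a}{u_j-w}.\]
The choice of $u_j$ and convexity give $\psi_j(c_j)\le\min_\K\phi$. The optimality of $z$ gives $\psi_j(z)\ge\phi(z)$. On $B_0$ we have $\psi_j\ge\phi(z)-2D^2$.

By Gr\"unbaum's theorem \cite{Gru}, a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. With $\eta=\xi^2/4$, this gives $\mathrm{vol}(B_J)<\eta^d\,\mathrm{vol}(B_0)$. So some point $w\in(1-\eta)z+\eta B_0$ is removed at some step $j$. Since $\psi_j$ is concave and $\nabla\psi_j(c_j)=u_j-c_j$,
\[
\phi(z)-2\eta D^2\le\psi_j(w)\le\psi_j(c_j)\le\min_\K\phi .
\]
For every $u\in\K$, it follows that
\[
\phi(z)-\tfrac12\xi^2D^2\le\phi\big(z+\xi(u-z)\big)\le\phi(z)-\xi\ip{z-a}{z-u}+\tfrac12\xi^2D^2 .
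\]
Hence $\ip{z-a}{z-u}\le\xi D^2$.\qed

\end{document}
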